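# The Termination Time of Randomly Initialized Hopfield Clique Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the running time of the synchronous Hopfield network that Jain and Wysotzki introduced for the *maximum weighted clique problem*. We assume that the external inputs are positive, that inhibition exceeds the total excitation of each unit, and that the final temperature satisfies a spectral stability condition. Then, on every graph and from almost every initial state, the output becomes exactly a maximal clique after finitely many steps, without any noise during the run. For suitable parameters and a random start in a cube of side $1/n$ inside $[-1,1]^n$, this takes $O(\kappa^2n^2\log(\kappa n))$ steps with probability at least $1-e^{-n}$. Here $n$ is the number of vertices and $\kappa$ is the ratio of the largest total excitation to the smallest input. For unweighted graphs the bound is $O(n^2\log n)$, and we give graphs and starting cubes for which this order is attained.

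## 1 Introduction

In the *maximum weighted clique problem* (MWCP) we are given a graph with weighted vertices and edges, and we look for a set of pairwise adjacent vertices of largest total weight. The problem is NP-hard even without weights. A common heuristic encodes it in an energy function and lets a neural network descend that energy. Such a network cannot be expected to find an optimum, but it should at least deliver a maximal clique in reasonable time.

Jain and Wysotzki [9] proposed a synchronous network of analog units for the MWCP. Their main theorem asserts that the energy does not increase, and that its local and global minima are the maximal and the maximum weighted cliques. It gives no running time. It also leaves open whether the network reaches a clique at all, and the authors suggest injecting noise to leave unstable equilibria.

The minima of such quadratic objectives are by now well understood [1, 7, 12]. Convergence has been studied for replicator, Lotka–Volterra and normalization dynamics [3, 6, 14], with results that are asymptotic in time. Networks of binary units updated one at a time can imitate greedy clique algorithms [8], but they do not face saddle points.

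General results on gradient methods do not settle the question either. Random initialization avoids strict saddles in smooth problems [11], but the escape can take exponential time [5], and the polynomial bound of [10] perturbs the state repeatedly. Under constraints, projected gradient descent can converge to a strict saddle with positive probability [15]. Moreover, the rule of [9] is an instance of follow-the-regularized-leader, which can need exponential time in potential games [2]. We know of no earlier polynomial bound, valid on all graphs, for a synchronous analog clique network whose only randomness is its initial state.

Here we prove such a bound for the dynamical rule of [9]. It requires positive inputs and two explicit conditions on the inhibition and the temperature. For suitable parameters it is polynomial in the order of the graph and the ratio of the weights, and logarithmic in the inverse size of the initial perturbation. The main tool is a volume inequality that limits the *total* instability met along a trajectory, however many saddles it visits. Its proof uses an indefinite quadratic form that increases along the dynamics, a technique from hyperbolic dynamics [16]. Volume expansion of regularized learning rules was studied earlier in [4], in order to exhibit chaos in games.

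Section 2 fixes the notation. Section 3 describes the network and proves the main theorem. Section 4 gives a matching lower bound and examples that explain the hypotheses. Section 5 summarizes the results.

## 2 The Maximum Weighted Clique Problem

Let $Z$ be a graph on the vertices $1,\dots,n$. Each vertex has a weight $z_{ii}\in(0,1]$ and each edge has a weight $z_{ij}=z_{ji}\in(0,1]$. We call two distinct non-adjacent vertices *rivals*, and write $\deg_I$ for the largest number of rivals of a vertex. A *clique* is a set of vertices without a pair of rivals. It is *maximal* if every vertex outside it has a rival in it. For $\alpha_V,\alpha_E\in[0,1]$, the *weight* of a clique $C$ is

$$\omega(C)=\alpha_V\sum_{i\in C}z_{ii}+\alpha_E\sum_{i,j\in C,\ i<j}z_{ij}.\tag{1}$$

Counting each edge twice would only rescale $\alpha_E$. The MWCP asks for a clique that maximizes $\omega$. If $\alpha_V>0$, every such clique is maximal.

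## 3 A Hopfield Clique Network

A *Hopfield clique network* (HCN) for $Z$ has one unit for each vertex. Its weight matrix $W=(w_{ij})$ is symmetric with zero diagonal. Adjacent units have $w_{ij}\ge0$, and rivals have $w_{ij}=-w$ for a constant $w>0$. Unit $i$ receives an external input $\theta_i>0$. As in [9], the activations $x(t)$ and outputs $o(t)$ evolve by

$$x(t+1)=x(t)+Wo(t)+\theta,\qquad o_i(t)=\min\{1,\max\{0,x_i(t)/\tau_t\}\}.\tag{2}$$

The *annealing schedule* is any fixed sequence with $\tau_t\ge\tau$ for all $t$ and $\tau_t=\tau$ for $t\ge t_0$. The *energy* on $[0,1]^n$ is

$$E(o)=-\tfrac12\,o^\top Wo-\theta^\top o,\tag{3}$$

and $E(t)$ stands for $E(o(t))$. For $\alpha_V>0$, the objective (1) is encoded by choosing a scale $w^+>0$ and setting

$$\theta_i=w^+\alpha_Vz_{ii},\qquad w_{ij}=w^+\alpha_Ez_{ij}\quad\text{for adjacent } i,j.\tag{4}$$

We impose two conditions on the parameters:

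$$w>h:=\max_i\Big(\theta_i+\sum_{j\text{ adjacent to }i}w_{ij}\Big),\tag{5}$$

$$\tau\ge w\quad\text{and}\quad W+\tau I\ \text{ is positive semidefinite}.\tag{6}$$

With the coefficients of [9] and $w^+\le1$, the lower bound on the inhibition required there implies (5). Condition (6) is a stability criterion in the style of Marcus and Westervelt [13], and the descent argument of [9] rests on its strict form. Given (5), Gershgorin's theorem shows that (6) holds whenever $\tau\ge(\deg_I+1)w$.

At a time $t\ge t_0$, unit $i$ is *saturated* if $x_i(t)\ge\tau$. It is *locked* if, in addition, $x_j(t)\le0$ for all its rivals $j$. A locked unit stays locked, because its activation increases and, by (5), those of its rivals decrease. The network has *terminated* if every unit is locked or has a locked rival. The locked units then form a maximal clique, and the output equals its characteristic vector forever.

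We call a random initial state *$(r,\sigma)$-spread* if it lies in $[-r,r]^n$ and has a density bounded by $\sigma^{-n}$. An example is a uniform point in any cube of side $\sigma$ inside $[-r,r]^n$. Finally, put

$$\theta_*=\min_i\theta_i,\qquad g=w-h,\qquad\gamma=\frac wg,\qquad A=\frac{w\tau}{\theta_*^2},\qquad R=2\tau+r+wt_0.$$

**Theorem 3.1** *Consider an HCN for $Z$ with positive inputs that satisfies (5) and (6). Then:*

1. *$E(t+1)\le E(t)$ whenever $\tau_{t+1}=\tau_t$.*
2. *The local minima of $E$ are exactly the characteristic vectors of the maximal cliques.*
3. *Under (4), the global minima of $E$ are exactly the characteristic vectors of the maximum weighted cliques.*
4. *Let $x(0)$ be $(r,\sigma)$-spread, let $0<\delta<1$, and let $T$ be an integer with*

$$T\ \ge\ 26A\left(\frac{\gamma^2nR}{\tau}+n\ln\frac{65An^2R}{\sigma}+\ln\frac1\delta\right).\tag{7}$$

*Then the network has terminated in a maximal clique by time $T$ with probability at least $1-\delta$. In particular, it terminates from Lebesgue-almost every $x(0)\in\mathbb R^n$.*

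Statement 4 is the new result. Statements 1–3 are those of [9], with corrections explained in Section 4.

**Proof:** There are four steps. In (i) we prove statements 1–3. In (ii) we define a quantity $J_T$ that records the instability met up to time $T$, and show that its expectation grows only polynomially in $T$. In (iii) we show that $J_T$ is exponentially large in $T$ if the network has not terminated. In (iv) we compare the two bounds.

We write $f(t)=Wo(t)+\theta$ for the increment of the activations and $\Delta(t)=o(t+1)-o(t)$ for that of the outputs. Let $s_i(t)$ be the sum of the outputs of the rivals of $i$. Then

$$\theta_*-ws_i(t)\ \le\ f_i(t)\ \le\ h-ws_i(t).\tag{8}$$

In particular, $|f_i|\le nw$, and $f_i\le-g$ whenever a rival of $i$ has output 1.

### (i) Energy descent and minima

Suppose $\tau_{t+1}=\tau_t$. The transfer function is nondecreasing with Lipschitz constant at most $1/\tau$, so $\Delta_if_i\ge\tau\Delta_i^2$ for every $i$. Put $d(t)=\Delta(t)^\top f(t)$. By (6),

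$$E(t)-E(t+1)=d(t)+\tfrac12\Delta^\top W\Delta\ \ge\ d(t)-\tfrac\tau2\|\Delta\|^2\ \ge\ \tfrac12d(t)\ \ge\ 0.\tag{9}$$

This is statement 1.

Let $o$ be a local minimum and let $f=Wo+\theta=-\nabla E(o)$. Suppose two rivals $i,j$ have positive outputs. If $o_j=1$, then $f_i<0$ and lowering $o_i$ lowers $E$. By symmetry, both outputs therefore lie in $(0,1)$. But $E$ is strictly concave in the direction $e_i-e_j$, a contradiction. So the support $C$ of $o$ is a clique. Every unit $i$ without a rival in $C$ has $f_i>0$, and hence $o_i=1$. Thus $C$ is maximal and $o$ is its characteristic vector.

Conversely, at the characteristic vector of a maximal clique we have $f_i>0$ inside the clique and $f_i<0$ outside it. This point is therefore a strict local minimum, which proves statement 2. Under (4), a clique $C$ has energy $-w^+\omega(C)$, and statement 3 follows.

### (ii) The total instability is small

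Let $S(t)=\{i:0<x_i(t)<\tau_t\}$, and let $W_S$ denote the principal submatrix of $W$ on $S$. Define

$$J_T=\prod_{t=0}^{T-1}\ \prod_{\lambda}(1+\lambda),$$

where the inner product runs over the positive eigenvalues $\lambda$ of $W_{S(t)}/\tau_t$, with multiplicity. Empty products equal 1. The next lemma does not use the clique structure.

**Lemma 3.2** *Let $W$ be any symmetric matrix such that $W+2\tau_tI$ is positive semidefinite for all $t$. Suppose that $|(Wo+\theta)_i|\le F$ for all $i$ and all $o\in[0,1]^n$. If $x(0)$ is $(r,\sigma)$-spread, then the dynamics (2) satisfies*

$$\mathbb E\,J_T\le\left(\frac{5(r+FT)}{\sigma}\right)^n.$$

*Proof.* Let $H$ be the range of $W$ and let $W^\dagger$ be the pseudoinverse of $W$. On $H$ consider the nondegenerate form $q(u,v)=u^\top W^\dagger v$, and write $q(u)=q(u,u)$. Its signature is $(p,p')$, where $p$ and $p'$ count the positive and negative eigenvalues of $W$. If $p=0$, then $J_T=1$ and the claim follows from $\sigma\le2r$. So assume $p\ge1$.

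Let $P$ be the span of the eigenvectors of $W$ with positive eigenvalue, and let $\Pi$ be the orthogonal projection onto $P$. Then

$$q(\Pi u)\ge q(u)\qquad(u\in H).\tag{10}$$

For $u\in H$ and $e\in\mathbb R^n$ we have $q(u+We)=q(u)+2u^\top e+e^\top We$. Therefore

$$u^\top e\ge\tau_t\|e\|^2\quad\Longrightarrow\quad q(u+We)\ge q(u).\tag{11}$$

*An injective map.* Define $\Psi:\mathbb R^n\to\mathbb R^n$ by

$$\Psi(x(0))=x(0)+\Pi\big(x(T)-x(0)\big).$$

Suppose two trajectories $x,\tilde x$ give the same value of $\Psi$, and put $u(t)=x(t)-\tilde x(t)$. Then $u(0)\in P$ and $\Pi u(T)=0$. We have $u(t+1)=u(t)+We$ with $e=o(t)-\tilde o(t)$, and the form of the transfer function gives $u(t)^\top e\ge\tau_t\|e\|^2$. Hence $u(t)\in H$ for all $t$. By (11) and (10),

$$q(u(0))\le q(u(T))\le q(\Pi u(T))=0.$$

Since $q$ is positive definite on $P$, we get $u(0)=0$. So $\Psi$ is injective.

*Expansion in one step.* Fix $t$ and a set $S$ of units. Let $D$ be the diagonal matrix with entries $1/\tau_t$ on $S$ and $0$ elsewhere. The matrix $M=I+WD$ maps $H$ into $H$. It is self-adjoint for $q$, because $q(u,Mv)=q(u,v)+u^\top Dv$. By (11) with $e=Du$, the form

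$$k(u,v)=q(Mu,Mv)-q(u,v)$$

is positive semidefinite on $H$.

Let $\lambda_1\ge\dots\ge\lambda_m$ be the positive eigenvalues of $W_S/\tau_t$. Let $L\subseteq H$ be any $p$-dimensional subspace on which $q$ is positive definite, with basis $u_1,\dots,u_p$. We claim that

$$\det\big(q(Mu_a,Mu_b)\big)_{a,b}\ \ge\ \prod_{j=1}^m(1+\lambda_j)^2\cdot\det\big(q(u_a,u_b)\big)_{a,b}.\tag{12}$$

Take orthonormal eigenvectors $y_1,\dots,y_m$ for these eigenvalues, extend them by zero outside $S$, and put $v_a=Wy_a\in H$. Then $Dv_a=\lambda_ay_a$, so $Mv_a=(1+\lambda_a)v_a$. Moreover, $q(v_a,v_b)=y_a^\top Wy_b$, which equals $\tau_t\lambda_a$ for $a=b$ and $0$ otherwise. Thus $q$ is positive definite on $Y_j=\operatorname{span}(v_1,\dots,v_j)$ for each $j\le m$, and in particular $m\le p$.

By Sylvester's law of inertia, the $q$-orthogonal complement of $Y_j$ in $H$ contains a $p'$-dimensional subspace $N$ on which $q$ is negative definite. Since $\dim H=p+p'$, the space $L\cap(Y_j\oplus N)$ has dimension at least $j$. Write an element of it as $u=v+v'$ with $v\in Y_j$ and $v'\in N$. Then $q(u)\le q(v)$. Also $k(v,v')=q(M^2v-v,v')=0$, because $M$ preserves $Y_j$. Consequently

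$$k(u,u)\ \ge\ k(v,v)\ \ge\ \big((1+\lambda_j)^2-1\big)q(v)\ \ge\ \big((1+\lambda_j)^2-1\big)q(u).$$

So $q(Mu)\ge(1+\lambda_j)^2q(u)$ on a $j$-dimensional subspace of $L$. Now regard $q$ as an inner product on $L$. By the Courant–Fischer theorem, the $j$-th largest eigenvalue of the form $u\mapsto q(Mu)$ on $L$ is at least $(1+\lambda_j)^2$ for $j\le m$. All its eigenvalues are at least 1, since $k$ is positive semidefinite. Taking their product proves (12). It also follows that $ML$ is again a $p$-dimensional subspace on which $q$ is positive definite, so (12) can be iterated.

*Comparison of volumes.* Classify the initial states in $[-r,r]^n$ according to which of the intervals $(-\infty,0]$, $(0,\tau_t)$, $[\tau_t,\infty)$ contains $x_i(t)$, for every $i$ and every $t<T$. This gives finitely many Borel cells. On each cell $J_T$ is constant, and $x(T)$ is an affine function of $x(0)$. Its linear part is $M_*=M_{T-1}\cdots M_0$, where $M_t$ is the matrix $M$ for $S=S(t)$.

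The linear part of $\Psi$ on the cell is $I-\Pi+\Pi M_*$. It is block triangular with respect to $P\oplus P^\perp$, and its determinant is $\det(\Pi M_*|_P)$. For a basis $u_1,\dots,u_p$ of $P$, inequality (10) and repeated use of (12) give

$$\det(\Pi M_*|_P)^2=\frac{\det\big(q(\Pi M_*u_a,\Pi M_*u_b)\big)}{\det\big(q(u_a,u_b)\big)}\ \ge\ \frac{\det\big(q(M_*u_a,M_*u_b)\big)}{\det\big(q(u_a,u_b)\big)}\ \ge\ J_T^2.$$

Thus $\Psi$ multiplies the volume of each cell by at least $J_T$. The images of the cells are disjoint, by injectivity. They lie in the Euclidean ball of radius $\sqrt n\,(r+FT)$ about the origin, whose volume is at most $(2\pi e)^{n/2}(r+FT)^n$. Hence the integral of $J_T$ over $[-r,r]^n$ is at most $(5(r+FT))^n$. The bound on the density completes the proof. □

### (iii) A long run forces large instability

A unit that has been inhibited for a long time has a very negative activation and recovers slowly. The network can therefore be far from termination while no instability is present. The next lemma charges this waiting time to instability met earlier.

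**Lemma 3.3** *Under the hypotheses of Theorem 3.1, let $x(0)\in[-r,r]^n$ be arbitrary. If the network has not terminated at time $T$, then*

$$T\le13A\left(\frac{\gamma^2nR}{\tau}+\ln J_T\right).$$

*Proof.* Put $t_1=t_0+\lceil R/g\rceil$. We have $x_i(t_0)\le R$ for all $i$, and

$$r+wt_1\le R+2wR/g\le3\gamma R.\tag{13}$$

For $T\le t_1$ the lemma follows from (13), because $w>\theta_*$ and $J_T\ge1$. So assume $T>t_1$.

*Saturated rivals.* Let $t\ge t_0$, and suppose that rivals $i,j$ are both saturated at time $t+1$. Put $a=\max\{0,\tau-x_i(t)\}$ and $b=\max\{0,\tau-x_j(t)\}$, where we may assume $a\ge b$. Since $o_j(t)\ge1-b/\tau$ and $w\le\tau$, inequality (8) gives

$$\tau-x_i(t)\le f_i(t)\le-g+wb/\tau\le b-g.$$

This is impossible if $a>0$. So both units were already saturated at time $t$, and both activations fell by at least $g$ in that step. By backward induction, rivals that are both saturated at a time $t\ge t_0$ satisfy

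$$x_i(t),\,x_j(t)\le R-g(t-t_0).\tag{14}$$

In particular, no two rivals are both saturated at any time $t\ge t_1$.

*Units that are not locked.* We claim that

$$x_j(T)\le2\gamma R\quad\text{if } j \text{ is not locked at time } T.\tag{15}$$

We may assume $x_j(T)>R$. Then $j$ has a rival $i$ with $x_i(T)>0$. Let $t'\ge t_0$ be the least time such that $x_j>R$ throughout $[t',T]$. Then $t'>t_0$ and $x_j(t')\le R+h$. By (14), $x_i(t')<\tau$. From $t'$ to $T$ the activation $x_i$ falls by at least $g$ per step, so $T-t'<\tau/g$. Hence $x_j(T)\le R+h+h\tau/g\le2\gamma R$.

*The energy available after $t_1$.* By (5) and (6), we have $-nh\le E\le n\tau/2$ on $[0,1]^n$. So (9) gives $\sum_{t\ge t_0}d(t)\le3n\tau$. We improve this bound for $t\ge t_1$.

Let $\Phi$ be the primitive of the transfer function at temperature $\tau$ with $\Phi(0)=0$. It is convex, and $0\le\Phi(x)\le\max\{0,x\}$. For $t\ge t_0$, convexity gives

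$$o_i(t)f_i(t)\ \le\ \Phi(x_i(t+1))-\Phi(x_i(t))\ \le\ o_i(t+1)f_i(t).\tag{16}$$

For $t_0\le t<t_1$ we have

$$o(t+1)^\top f(t)=d(t)-2E(t)-\theta^\top o(t)\le d(t)-2E(t_1).$$

Summing the right inequality of (16) over all $i$ and these $t$ yields

$$-nR\le3n\tau-2(t_1-t_0)E(t_1).$$

Since $\tau\le R/2$ and $t_1-t_0\ge R/g$, it follows that $E(t_1)\le5ng/4$. Using (9) again,

$$\sum_{t\ge t_1}d(t)\le2\big(\tfrac54ng+nh\big)\le3nw.\tag{17}$$

*Conflicts.* For $t\ge t_1$, let $c(t)=w\sum o_i(t)o_j(t)$, where the sum runs over unordered pairs of rivals. Choose a largest family of disjoint rival pairs inside $S(t)$. Let $\nu(t)$ be its size and let $U$ be the set of its $2\nu(t)$ units. Put $K=\{i\in S(t):s_i(t)\ge1\}$.

Consider two rivals with positive outputs. If both lie in $S(t)$, then one lies in $U$. Otherwise exactly one is saturated, and the other lies in $K$. Since $s_i<1$ on $U\setminus K$,

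$$c(t)\le\sum_{i\in U\cup K}wo_is_i\le2w\nu(t)+\sum_{i\in K}wo_is_i.$$

For $i\in K$, inequality (8) gives $f_i\le-gs_i\le-g$. Hence $ws_i\le\gamma|f_i|$ and $|\Delta_i|=\min\{o_i,|f_i|/\tau\}\ge o_ig/\tau$. So $wo_is_i\le(\gamma\tau/g)\Delta_if_i$. All terms of $d(t)$ are nonnegative, and we obtain

$$c(t)\le2w\nu(t)+\frac{\gamma\tau}{g}\,d(t).\tag{18}$$

The chosen pairs give $\nu(t)$ orthonormal vectors $(e_i-e_j)/\sqrt2$, each with Rayleigh quotient $w$ for $W_{S(t)}$. By Ky Fan's maximum principle, the positive eigenvalues of $W_{S(t)}$ sum to at least $w\nu(t)$.

These eigenvalues are at most $3\tau$. Indeed, write $W=X-B$, where the entrywise nonnegative matrices $X$ and $B$ contain the excitatory and the inhibitory weights. Then $\|X\|\le h$, and by (6) the largest eigenvalue of $B=X-W$ is at most $h+\tau$. By the Perron–Frobenius theorem that eigenvalue equals $\|B\|$. Thus $\|W\|\le2h+\tau\le3\tau$.

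In the rest of the proof, $\sum_t$ runs over $t_1\le t<T$. Since $\ln(1+\lambda)\ge\lambda/3$ on $[0,3]$, we have $w\sum_t\nu(t)\le3\tau\ln J_T$. Together with (17) and (18), this gives

$$\sum_tc(t)\le6\tau\ln J_T+3\gamma^2n\tau.\tag{19}$$

*The waiting time.* As the network has not terminated, there is a unit $i$ such that neither $i$ nor any rival of $i$ is locked at time $T$. For each rival $j$ of $i$, we combine (8), the left inequality of (16), and (15) to get

$$\theta_*\sum_to_j(t)-w\sum_to_j(t)s_j(t)\le\Phi(x_j(T))\le2\gamma R.$$

Sum this over the rivals of $i$. Since $w\sum_{j=1}^no_js_j=2c$, inequality (19) yields

$$\theta_*\sum_ts_i(t)\le2\gamma nR+2\sum_tc(t)\le5\gamma^2nR+12\tau\ln J_T.$$

By (13), we have $x_i(t_1)\ge-r-nwt_1\ge-3\gamma nR$ and $\theta_*t_1\le3\gamma R$. By (15), $x_i(T)\le2\gamma R$. Summing the left inequality of (8) now gives

$$\theta_*T\le\theta_*t_1+x_i(T)-x_i(t_1)+w\sum_ts_i(t)\le8\gamma nR+\frac w{\theta_*}\big(5\gamma^2nR+12\tau\ln J_T\big).$$

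The lemma follows because $\gamma\ge1$ and $w\ge\theta_*$. □

### (iv) Termination

Put $y=T/(26An)$. Since $w\le R/2$ and $A\ge1$,

$$r+nwT\le13An^2R(1+y)\le13An^2Re^y.$$

By Lemma 3.3, failure to terminate by time $T$ implies $\ln J_T\ge2ny-\gamma^2nR/\tau$. By Markov's inequality and Lemma 3.2 with $F=nw$, this has probability at most

$$\exp\Big(\frac{\gamma^2nR}\tau-2ny\Big)\Big(\frac{65An^2Re^y}\sigma\Big)^n=\exp\Big(\frac{\gamma^2nR}\tau+n\ln\frac{65An^2R}\sigma-\frac T{26A}\Big).$$

Under (7) this is at most $\delta$. Letting $T\to\infty$ for the uniform distribution on each cube $[-r,r]^n$, $r=1,2,\dots$, proves termination from almost every initial state. This completes the proof of Theorem 3.1. □

Thus one perturbation of the initial state replaces the noise suggested in [9], and its size enters the running time only through $\ln(1/\sigma)$. No genericity of the weights or the schedule is needed, so singular weight matrices and continua of equilibria are covered. As statement 4 does not use (4), it also applies to the excitatory weights chosen in [9], provided that the inputs are positive and (5) and (6) hold. The theorem does not say that the clique found has maximum weight.

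## 4 Examples

We first examine the sharpness of (7). For an unweighted graph, take

$$\tau_t=1,\qquad w=\frac1n,\qquad\theta_i=\frac1{2n},\qquad w_{ij}=0\ \text{ for adjacent } i,j.\tag{20}$$

With $r=1$ we have $\gamma=2$, $A=4n$ and $R=3$. For $\sigma=1/n$ and $\delta=e^{-n}$, the bound (7) is $O(n^2\ln n)$.

To obtain a lower bound, let $Z_m$ be the graph on the $n=2m+1$ vertices $c,a_1,b_1,\dots,a_m,b_m$ whose only rival pairs are $\{c,a_k\}$ and $\{a_k,b_k\}$ for $1\le k\le m$.

**Proposition 4.1** *Let $m\ge4$, $0<w\le1/n$ and $0<\sigma<1/8$. Consider the HCN for $Z_m$ with $\tau_t=1$, zero excitatory weights, input $\theta_*\in(0,w/2]$ at $c$, and input $w/2$ at all other units. It satisfies (5) and (6). From every initial state in the cube*

$$x_c\in[-\sigma,0],\qquad\tfrac12-x_{a_k}\in[\sigma,2\sigma],\qquad x_{b_k}-\tfrac12\in[\sigma,2\sigma],$$

*the output needs at least $\dfrac{n-1}{16\,\theta_*}\ln\dfrac1{8\sigma}$ steps to become the characteristic vector of a maximal clique.*

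**Proof:** Conditions (5) and (6) hold because $h=w/2$ and $(\deg_I+1)w\le1$.

Put $u_k=\frac12-x_{a_k}$ and $v_k=x_{b_k}-\frac12$. While both are positive, we have $f_{a_k}<0<f_{b_k}$. So they stay positive forever, and no $a_k$ ever has output 1. Every maximal clique that avoids all $a_k$ contains $c$. It therefore suffices to show that $o_c$ stays zero for the stated time.

Let $\ell=\ln(1/(8\sigma))$ and $t'=\lceil\ell/w\rceil$. We show by induction that, for $0\le t\le t'$,

$$x_c(t)\le-mwt/8\qquad\text{and}\qquad u_k(t),\,v_k(t)\le2\sigma(1+w)^t.$$

This holds for $t=0$. Suppose it holds for some $t<t'$. Then $o_c=0$ and $u_k,v_k\le2\sigma e^\ell=1/4$. The update therefore replaces $(u_k,v_k)$ by $(u_k+wv_k,\ v_k+wu_k)$. Also $o_{a_k}\ge1/4$ for all $k$, so $f_c\le w/2-mw/4\le-mw/8$. This proves the induction step.

Hence $x_c(t')\le-m\ell/8$. Since $x_c$ rises by at most $\theta_*$ per step, it needs at least $m\ell/(8\theta_*)$ further steps to become positive. □

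For the parameters (20) and $\sigma=1/n$, the lower bound is $\frac18n(n-1)\ln(n/8)$. The order $n^2\ln n$ is therefore exact in the worst case over graphs and starting cubes, including the logarithm. The proposition also shows that some dependence on the smallest input is unavoidable.

The following small examples explain the remaining hypotheses, and the points at which Theorem 3.1 departs from the statement printed in [9].

*Initial state.* Take two rivals with equal inputs $\theta_1=\theta_2$. If $x_1(0)=x_2(0)$, the activations remain equal and the network never terminates. So "almost every" cannot be replaced by "every".

*Annealing.* For the same two units, $o_1=o_2=\theta_1/w$ is an equilibrium that minimizes $E$ on the diagonal. Lowering the temperature there raises both outputs and hence the energy. Statement 1 must therefore exclude steps at which the temperature changes.

*Size of the inhibition.* The parameter bounds of [9] do not limit $w$ from above, so they do not imply (6). For two rivals they admit $\theta_i=1/2$, $\tau_t=1$ and $w=3$. From $x(0)=0$ we then get $E(1)=1/4>0=E(0)$.

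*Encoding of the weights.* For $\alpha_E=0$, the setting of [9] gives each edge the weight $w^+$. Let $\alpha_V=1$, and take an isolated vertex of weight 1 together with an edge whose ends have weight $1/4$. The edge has energy $-3w^+/2$, whereas the optimal clique has energy $-w^+$. The setting (4) avoids this.

*Positive inputs.* If $\theta=0$, every state with nonpositive activations is a fixed point, and statement 4 fails. The appendix describes how to treat $\alpha_V=0$ approximately.

## 5 Conclusion

With positive inputs and under conditions (5) and (6), a randomly initialized Hopfield clique network stops in a maximal clique within the explicit time (7) with high probability, on every graph and without further noise. For unweighted graphs, the parameters (20) and starting cubes of side $1/n$ in $[-1,1]^n$, the worst-case order is $n^2\log n$. For general weights, our upper bound is quadratic in $1/\theta_*$ up to a logarithm, while our lower bound is linear. We leave this gap open.

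## Appendix: Parameter Setting

For $\alpha_V>0$ let

$$\mu=\max_i\Big(\alpha_Vz_{ii}+\alpha_E\sum_{j\text{ adjacent to }i}z_{ij}\Big),\qquad\kappa=\frac{\mu}{\alpha_V\min_iz_{ii}}.$$

Together with (4), the following choices satisfy (5) and (6).

| Parameter | Value |
|---|---|
| final temperature $\tau$ | $1$ |
| inhibition $w$ | $1/(\deg_I+1)$ |
| scale $w^+$ | $w/(2\mu)$ |
| initial state | uniform in any cube of side $\sigma\le1$ inside $[-1,1]^n$ |

Here $\gamma=2$, $h/\theta_*=\kappa$, $A=4\kappa^2(\deg_I+1)$ and $R=3+wt_0$. For $n\ge2$, Theorem 3.1 gives termination with probability at least $1-e^{-n}$ within

$$O\Big(\kappa^2n\big((\deg_I+1)\ln(\kappa n/\sigma)+t_0\big)\Big)$$

steps. At constant temperature and with $\sigma=1/n$, this is $O(\kappa^2n^2\ln(\kappa n))$.

If $\alpha_V=0$, or if some vertex weights are very small, replace each $\alpha_Vz_{ii}$ by $\alpha_Vz_{ii}+\varepsilon$ with $0<\varepsilon\le1$. Then $\kappa\le(n+1)/\varepsilon$. The local minima are still the maximal cliques, and each global minimum is a clique whose original weight is within $\varepsilon n$ of the optimum.
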